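# A Short Proof of Universality for Denoising with Quantized Contexts

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof that the context-quantized denoiser of Sivaramakrishnan and Weissman is universally optimal. The original argument applies the performance guarantee of a context-free denoiser to each context class. We replace that guarantee by a deterministic inequality which is affine in the density estimation error and can therefore be averaged over classes of any size. A variance computation and the bounded differences inequality complete the proof. For the same denoiser, we obtain the exponential deviation bound, almost sure optimality for every individual sequence under explicit growth rates, and optimality for every stationary source.**

## I. Introduction

Suppose that a signal with values in an interval $[a,b]$ is observed through a known memoryless channel and must be reconstructed with no knowledge of its statistics. For finite alphabets, the DUDE [3] does this by counting the noisy symbols seen in each context and inverting the channel. The method was extended to general outputs in [4], and to continuous inputs in [2], where kernel density estimates replace the counts. The scheme of [2] has a cost exponential in the context length. To avoid this cost, Sivaramakrishnan and Weissman [1] sort the noisy symbols by their quantized contexts and run a context-free denoiser on each class. Their main result is that this scheme asymptotically matches the best rule based on a noisy symbol and its quantized context.

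The argument in [1], the only one we know, rests on the analysis in [2]. That analysis establishes exponential $L_1$ consistency of the kernel estimate, consistency of channel inversion in the Lévy metric, and approximation of the input distribution in the bounded Lipschitz metric, and then derives deviation bounds for the loss. In [1] these bounds are applied class by class, each class having its own sample size threshold, and the results are recombined. This route has to deal with small classes. It also has to deal with the fact that the noise itself selects the classes, so that, given the classes, the observations need not follow the channel law.

In this paper we avoid both difficulties by never proving that any one class is denoised well. We show that, for every sample, the error in estimating the risk of any rule is at most a small constant plus a fixed multiple of the $L_1$ error of the kernel estimate. Averaging over the classes cancels their random sizes. What remains is the norm of a single average over all positions, which is easy to bound. No result of [1] or [2] is used.

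Several ingredients are borrowed. The independence of a symbol from its context and the splitting into $2k+1$ subsequences are used in [3], and the union bound over quantized distributions follows [4], [2]. Lemma 1 is an approximate version of the unbiased loss estimates used for finite alphabets (see [5]), and has the form of Ehrling's inequality in functional analysis. Compactness and identifiability play a similar role in empirical Bayes theory [6]. Treating the $L_1$ error by truncation, second moments and bounded differences is standard in density estimation [7]. Our contribution is to combine these so that the class-by-class analysis disappears.

Section II fixes the setting. Section III recalls the context-free denoiser and proves the deterministic inequality. Section IV proves the guarantees: our Theorem 1 gives Theorem 2 of [1], our Theorem 2 gives its Theorems 3 and 4, and our Theorem 3 is its Theorem 5. Section V shows that one condition on the step sizes, not stated in [1], cannot be omitted.

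## II. Problem Setting and Notations

Let $x_1,x_2,\ldots\in[a,b]$ be an individual sequence. The observations $Y_1,Y_2,\ldots$ are independent, and $Y_i$ has density $f_{x_i}$, where $f_x(y)$ is jointly measurable. For a distribution $F$ on $[a,b]$, write $f_F=\int f_x\,dF(x)$. Of the standing assumptions of [1], [2] we need only the following.

- **A1.** The output laws are uniformly tight, and $x\mapsto f_x$ is continuous from $[a,b]$ into $L_1(\mathbb R)$.
- **A2.** The channel is invertible: $f_F=f_G$ a.e. implies $F=G$.
- **A3.** The loss $\Lambda:[a,b]^2\to[0,\infty)$ is continuous.

Rescaling the loss does not change the denoiser, so we assume $\Lambda\le1$. The loss of a denoiser with outputs $\hat X_1,\ldots,\hat X_n$ is

$$L_n=\frac1n\sum_{i=1}^n\Lambda(x_i,\hat X_i).\tag{1}$$

By uniform continuity, the modulus

$$\omega(t)=\sup_{|x-x'|\le t,\ |z-z'|\le t}\Big(|\Lambda(x,z)-\Lambda(x',z')|+\|f_x-f_{x'}\|_1\Big)\tag{2}$$

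tends to $0$ with $t$. The *risk* of a measurable map $\gamma:\mathbb R\to[a,b]$ is $r_\gamma(x)=\int\Lambda(x,\gamma(y))f_x(y)\,dy$. For every $\gamma$,

$$0\le r_\gamma\le1,\qquad |r_\gamma(x)-r_\gamma(x')|\le\omega(|x-x'|).\tag{3}$$

Apart from textbook analysis, we use only the bounded differences inequality [8]. If $W$ is a function of $v$ independent random elements, and changing any one of them changes $W$ by at most $\kappa/v$, then

$$P(W-EW>t)\le e^{-2vt^2/\kappa^2},\qquad t>0.\tag{4}$$

## III. Context-Free Denoising of Continuous-Amplitude Data

### A. Construction of the Denoiser

Fix a kernel $K\ge0$ with $\int K=1$, a bandwidth $h>0$, and step sizes $\delta,\Delta>0$. Put $K_h(y)=K(y/h)/h$. The grid $\mathcal A$ consists of $b$ and the points $a,a+\Delta,a+2\Delta,\ldots$ in $[a,b]$. It has $N\le2+(b-a)/\Delta$ elements. Given observations $y_1,\ldots,y_v$, the denoiser of [2] proceeds as follows.

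- Form the kernel estimate $\hat f=\frac1v\sum_iK_h(\cdot-y_i)$.
- Choose, measurably, a minimizer $\hat F$ of $\|\hat f-f_F\|_1$ among the empirical distributions $F$ of $v$-tuples in $[a,b]$.
- Move the mass of $\hat F$ up to the nearest grid points and round with step $\delta$. Call the result $q\hat F$.
- Apply $\gamma[q\hat F]$ to each observation, where

$$\gamma[P](y)=\arg\min_{z\in\mathcal A}\sum_{x\in\mathcal A}\Lambda(x,z)f_x(y)P(x),\tag{5}$$

with ties resolved in favor of the smallest $z$.

Integrating over $y$ shows that $\gamma[P]$ minimizes $\int r_\gamma\,dP$ among all $\mathcal A$-valued maps $\gamma$.

Equation (9) of [1] rounds the masses, while the accompanying text speaks of the levels of the distribution function. We cover both conventions.

- **R1.** Each mass is rounded to the nearest multiple of $\delta$. Set $\theta=\omega(\Delta)+N\delta$.
- **R2.** Each value of the distribution function other than $1$ is rounded down to a multiple of $\delta$. Set $\theta=\omega(\sqrt\rho)+\sqrt\rho$, where $\rho=\Delta+(b-a)\delta$.

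In either case $qF$ belongs to a fixed list of at most $(2+1/\delta)^N$ nonnegative measures on $\mathcal A$, and

$$\Big|\int r_\gamma\,d(qF-F)\Big|\le\theta\qquad\text{for all }F,\gamma.\tag{6}$$

For R1 this is immediate from (3). For R2 the area between the two distribution functions is at most $\rho$, so their quantile coupling $(X,X')$ satisfies $E|X-X'|\le\rho$. Hence $P(|X-X'|>\sqrt\rho)\le\sqrt\rho$, and (3) again gives (6).

### B. Analysis

The following lemma is the only estimate we need for this scheme. It involves no randomness and holds for every sample size.

**Lemma 1:** For every $\eta>0$ there is $B\ge1$, depending only on $\eta$, the channel and the loss, with the following property. For all $v\ge1$, all $y_1,\ldots,y_v$, every empirical distribution $F$ of a $v$-tuple in $[a,b]$, and every $\gamma$,

$$\Big|\int r_\gamma\,d(q\hat F-F)\Big|\le\theta+\eta+B\|\hat f-f_F\|_1.\tag{7}$$

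*Proof:* Let $V$ be the space of functions $x\mapsto\int\phi(y)f_x(y)\,dy$ with $\phi$ bounded and measurable. By A1, $V\subset C[a,b]$. Suppose that a finite signed measure $\sigma$ annihilates $V$. By Fubini's theorem, $\int f_x\,d\sigma(x)=0$ a.e. Integrating over $y$ shows that the positive and negative parts of $\sigma$ have equal mass, and A2 then forces $\sigma=0$. By the Hahn–Banach and Riesz representation theorems, $V$ is dense in $C[a,b]$.

By (3) and the Arzelà–Ascoli theorem, the family of all risks is totally bounded. So there are finitely many bounded functions $\phi_j$ such that every $r_\gamma$ is uniformly within $\eta/2$ of one of the functions $x\mapsto\int\phi_jf_x$. With $B=\max\{1,2\max_j\|\phi_j\|_\infty\}$, this gives

$$\Big|\int r_\gamma\,d(\hat F-F)\Big|\le\eta+\frac B2\|f_{\hat F}-f_F\|_1.$$

Since $F$ is a candidate in the minimization that defines $\hat F$,

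$$\|f_{\hat F}-f_F\|_1\le\|f_{\hat F}-\hat f\|_1+\|\hat f-f_F\|_1\le2\|\hat f-f_F\|_1.\tag{8}$$

Adding (6), applied to $\hat F$, proves (7). ∎

## IV. The Context-Quantized Universal Denoiser

### A. Construction of the Denoiser

Fix $1\le k<n/2$ and any measurable quantizer $Q:\mathbb R^{2k}\to\{1,\ldots,M\}$. Write

$$I=\{k+1,\ldots,n-k\},\qquad \ell=n-2k,\qquad w=2k+1,\qquad s=\lfloor\ell/w\rfloor.$$

The quantized context of $i\in I$ is $C_i=Q(Y_{i-k}^{i-1},Y_{i+1}^{i+k})$. Class $m$ is the set $I_m=\{i\in I:C_i=m\}$, of size $n_m$.

The denoiser of [1] runs the scheme of Section III on each nonempty class. This produces $\hat f_m$, $\hat F_m$ and $\hat g_m=\gamma[q\hat F_m]$, and the output at $i\in I$ is $\hat X_i=\hat g_{C_i}(Y_i)$. The $2k$ remaining outputs are arbitrary. For an empty class we take $\hat F_m$ to be any fixed distribution, and terms weighted by $n_m=0$ are omitted from sums.

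A *rule* is a tuple $g=(g_1,\ldots,g_M)$ of measurable maps from $\mathbb R$ to $[a,b]$. Its loss, its expected loss, and the benchmark of [1] are

$$L(g)=\frac1\ell\sum_{i\in I}\Lambda(x_i,g_{C_i}(Y_i)),\qquad D(g)=EL(g),\qquad D_k^M(x^n)=\inf_gD(g).\tag{9}$$

For the random rule $\hat g$, the symbol $D(\hat g)$ denotes the deterministic function $D(\cdot)$ evaluated at $\hat g$.

### B. Analysis

Let $F_m$ be the empirical distribution of the clean symbols $(x_i)_{i\in I_m}$, and put

$$R(g)=\sum_m\frac{n_m}\ell\int r_{g_m}\,dF_m=\frac1\ell\sum_{i\in I}r_{g_{C_i}}(x_i).\tag{10}$$

Because $Y_i$ is independent of $C_i$, we have $ER(g)=D(g)$ for every fixed rule $g$.

We weight the density estimation errors in the same way:

$$J=\sum_m\frac{n_m}\ell\|\hat f_m-f_{F_m}\|_1=\Big\|\frac1\ell\sum_{i\in I}\xi_i\Big\|.\tag{11}$$

Here $\xi_i(m,y)=\mathbf 1\{C_i=m\}\big(K_h(y-Y_i)-f_{x_i}(y)\big)$ and $\|\xi\|=\sum_m\int|\xi(m,y)|\,dy$. The class sizes have cancelled from the right sides of (10) and (11), which makes the next lemma elementary.

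**Lemma 2:** Let $t>0$ and $s\ge1$.

(a) For every fixed rule $g$, each of the events $|L(g)-D(g)|>t$ and $|R(g)-D(g)|>t$ has probability at most $2we^{-2st^2}$.

(b) There is $c\in(0,1]$, depending only on $t$, the channel and $K$, such that $P(J>t)\le we^{-st^2/32}$ whenever $h\le c$ and $M\le csh$.

*Proof:* Split $I$ into $w$ subsequences according to the residue of $i$ modulo $w$. Each subsequence $S$ has $v\ge s$ elements. Its windows are disjoint, so the pairs $(C_i,Y_i)$, $i\in S$, are independent. An average over $I$ is a convex combination of the averages over the subsequences. Part (a) thus follows from (4) with $\kappa=1$ and a union bound over the subsequences and the two signs.

For (b), let $J_S=\|\frac1v\sum_{i\in S}\xi_i\|$, so that $J\le\max_SJ_S$. Since $\|\xi_i\|\le2$, inequality (4) applies to $J_S$ with $\kappa=4$. It therefore suffices to show that $EJ_S\le t/2$.

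Let $h\le1$ and $T>0$. Truncate $K_i(y)=K_h(y-Y_i)$ to

$$H_i(y)=\min\{K_i(y),T/h\}\,\mathbf 1\{|y|\le T\}.$$

With $Y\sim f_x$ and $U\sim K$ independent,

$$E\|K_i-H_i\|_1\le\tau(T):=\sup_xP(|Y|+|U|>T)+\int(K-T)^+,$$

and $\tau(T)\to0$ as $T\to\infty$ by tightness. Also $\beta(h):=\sup_x\|K_h*f_x-f_x\|_1\to0$ as $h\to0$. Indeed, convolution with $K_h$ is a contraction of $L_1$ that converges pointwise to the identity, and so it converges uniformly on the compact set $\{f_x\}$.

Since $EK_i=K_h*f_{x_i}$, we can write

$$K_i-f_{x_i}=(H_i-EH_i)+(K_i-H_i)-E(K_i-H_i)+(K_h*f_{x_i}-f_{x_i}).$$

Hence $EJ_S\le E\|Z\|+2\tau(T)+\beta(h)$, where

$$Z(m,y)=\frac1v\sum_{i\in S}\mathbf 1\{C_i=m\}\big(H_i(y)-EH_i(y)\big).$$

The summands are independent, and they have mean zero because $C_i$ is independent of $Y_i$. Using $\int H_i^2\le T/h$, we get

$$\sum_m\int EZ(m,y)^2\,dy=\frac1{v^2}\sum_{i\in S}\int\operatorname{Var}H_i(y)\,dy\le\frac T{sh}.$$

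The function $Z$ vanishes outside $\{1,\ldots,M\}\times[-T,T]$, a set of measure $2TM$. By the Cauchy–Schwarz inequality,

$$EJ_S\le T\sqrt{\frac{2M}{sh}}+2\tau(T)+\beta(h).$$

Choosing first $T$ large and then $c$ small makes the right side at most $t/2$. ∎

We can now bound the deviation of the loss from the benchmark. Put $\zeta=2\theta+\omega(\Delta)$, which depends on neither $k$ nor $M$.

**Theorem 1:** For every $\epsilon>0$ there are $\psi>0$, depending only on $\epsilon$, the channel and the loss, and $c>0$, depending also on $K$, such that the following holds. If $h\le c$ and $M\le csh$, then for every $x^n$ and every quantizer $Q$,

$$P\big(|L_n-D_k^M(x^n)|>\epsilon+\zeta\big)\le9w\,(2+1/\delta)^{MN}e^{-\psi s}.\tag{12}$$

*Proof:* Let $\eta=\epsilon/9$. Take $B$ from Lemma 1, and take $c\le\eta$ from Lemma 2(b) with $t=\eta/B$. Define the estimated loss

$$\tilde R(g)=\sum_m\frac{n_m}\ell\int r_{g_m}\,d(q\hat F_m).$$

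By (5), $\hat g$ minimizes $\tilde R$ among $\mathcal A$-valued rules. Apply Lemma 1 to each class with $F=F_m$, and average with weights $n_m/\ell$. This gives

$$|\tilde R(g)-R(g)|\le\theta+\eta+BJ\qquad\text{for all }g.\tag{13}$$

Rounding a nearly optimal rule to the grid gives a deterministic $\mathcal A$-valued rule $g^*$ with $D(g^*)\le D_k^M+\omega(\Delta)+\eta$. Let $\mathcal G$ consist of $g^*$ and all possible values of $\hat g$. This is a deterministic set of at most $2(2+1/\delta)^{MN}$ rules. Set $\psi=\eta^2/(32B^2)$. By Lemma 2, outside an event whose probability is at most the right side of (12),

$$BJ\le\eta,\qquad|L(g)-D(g)|\le\eta,\qquad|R(g)-D(g)|\le\eta\qquad\text{for all }g\in\mathcal G.$$

When these hold, (13) gives $|\tilde R-D|\le\theta+3\eta$ on $\mathcal G$, and so

$$\begin{aligned}D_k^M\le D(\hat g)&\le\tilde R(\hat g)+\theta+3\eta\le\tilde R(g^*)+\theta+3\eta\\&\le D(g^*)+2\theta+6\eta\le D_k^M+\zeta+7\eta.\end{aligned}$$

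Finally, $|L(\hat g)-D(\hat g)|\le\eta$, and the boundary positions contribute $|L_n-L(\hat g)|\le2k/n\le1/s\le c\le\eta$. ∎

To recover Theorem 2 of [1], fix $k,M,\delta,\Delta$ and use the usual bandwidths, $h_n\to0$ with $nh_n\to\infty$. The hypotheses of Theorem 1 hold for all $n$ beyond some $n_0$ that does not depend on the signal. Since $s\ge n/w-2$, the bound (12) takes the form $Ae^{-n\psi/(2k+1)}$, and enlarging $A$ covers $n\le n_0$. Our bound is moreover two-sided.

Now let all the parameters, including the quantizer, depend on $n$, subject to

$$h\to0,\qquad\zeta\to0,\qquad\frac{kM}{nh}\to0,\qquad\frac kn\Big(MN\log(2+1/\delta)+\log n\Big)\to0.\tag{14}$$

Under R2, $\zeta\to0$ whenever $\delta,\Delta\to0$. Under R1, it suffices that $\Delta\to0$ and $\delta/\Delta\to0$. The number of levels $M$ may be fixed or growing.

**Theorem 2:** Under (14), for every $\mathbf x\in[a,b]^\infty$,

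$$\lim_{n\to\infty}\big[L_n-D_{k_n}^{M_n}(x^n)\big]=0\qquad\text{a.s.}$$

In addition, $\sup_{x^n}E|L_n-D_{k_n}^{M_n}(x^n)|\to0$.

*Proof:* Fix $\epsilon>0$. For large $n$ we have $s\ge n/(4k)$. By (14), eventually the hypotheses of Theorem 1 hold, $\zeta\le\epsilon$, and the right side of (12) is at most $n^{-2}$. The Borel–Cantelli lemma gives the first claim. For the same $n$, the expectation is at most $2\epsilon+n^{-2}$ for every $x^n$, which gives the second. ∎

For example, (14) holds with $h=n^{-1/5}$, $\Delta=1/\log n$, $\delta=\Delta^2$, and any $k\le\log n$ and $M\le n^{3/4}$.

Lastly, let the input be a stationary process $\mathbf X$. Its optimal loss is $\mathbb D=\lim_n\inf_{\hat X^n}EL_n$, where the infimum is over all $n$-block denoisers and the limit exists by subadditivity. As in [1], suppose that the quantizer is a product of scalar partitions, one for each offset $0<|j|\le k_n$, and that these are asymptotically fine. We use only that, for each fixed $j$ and $y$, the cell containing $y$ at offset $j$ has diameter tending to $0$.

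**Theorem 3:** For such quantizers, if (14) holds and $k_n\to\infty$, then $EL_n\to\mathbb D$ for every stationary $\mathbf X$.

*Proof:* The definition of $\mathbb D$ gives $\liminf EL_n\ge\mathbb D$. For the other direction, extend $(\mathbf X,\mathbf Y)$ to a two-sided stationary process and fix $\epsilon>0$. Some block denoiser, of length $p$ say, has expected loss below $\mathbb D+\epsilon$, and hence so does one of its coordinates. Shifting that coordinate to the origin gives a measurable $\Phi:\mathbb R^{2p+1}\to[a,b]$ with

$$E\Lambda\big(X_0,\Phi(Y_{-p}^p)\big)<\mathbb D+\epsilon.\tag{15}$$

Under the law of $Y_{-p}^p$, the map $\Phi$ is an almost sure limit of continuous $[a,b]$-valued maps. By bounded convergence we may therefore take $\Phi$ continuous.

Choose a point in each scalar cell. For $k_n\ge p$, let $g^{(n)}$ be the rule that replaces each neighbor $Y_j$, $0<|j|\le p$, by the point of its cell, keeps $Y_0$, and applies $\Phi$. Its output converges pointwise to $\Phi(Y_{-p}^p)$. By stationarity and bounded convergence, $EL(g^{(n)})$ tends to the left side of (15). By Theorem 2, uniformly in $x^n$,

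$$E[L_n\mid X^n=x^n]\le D_{k_n}^{M_n}(x^n)+o(1)\le E[L(g^{(n)})\mid X^n=x^n]+o(1).$$

Averaging over $X^n$ gives $\limsup EL_n\le\mathbb D+\epsilon$. ∎

## V. An Example on the Step Sizes

Under R1 we asked that $\delta/\Delta\to0$. The following example shows that the denoiser itself can fail if one assumes only $\delta,\Delta\to0$.

Take $[a,b]=[0,3]$, $\Lambda(x,z)=(x-z)^2/9$, additive Gaussian noise, $M=k=1$, $h=n^{-1/5}$, and an equidistributed sequence $\mathbf x$. Fix $\delta=\Delta$. By Lemma 2(b) and (8), $\|f_{\hat F_1}-f_{F_1}\|_1\to0$ in probability. Since $V$ is dense in $C[0,3]$, it follows that $\hat F_1$ converges weakly, in probability, to the uniform law.

Each grid mass therefore has a limit of at most $\Delta/3<\delta/2$. With probability tending to one, all masses round to zero, all reconstructions tie in (5), and the output is $0$. Then $L_n\to1/3$ in probability, whereas the constant rule $3/2$ gives $\limsup D_1^1(x^n)\le1/12$. This gap does not depend on $\Delta$, so it persists when $\delta_n=\Delta_n$ tends to zero slowly enough. Thus under R1 our condition cannot be relaxed to $\delta=O(\Delta)$. Under R2 no relation between the two step sizes is needed.

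## References

[1] K. Sivaramakrishnan and T. Weissman, "A context quantization approach to universal denoising," conference version. Numbering and comparisons refer to this version; we have not consulted the journal article of the same title, *IEEE Transactions on Signal Processing*, vol. 57, 2009.

[2] K. Sivaramakrishnan and T. Weissman, "Universal denoising of discrete-time continuous-amplitude signals," arXiv:0807.3396, 2008.

[3] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. Weinberger, "Universal discrete denoising: Known channel," *IEEE Transactions on Information Theory*, vol. 51, Jan. 2005.

[4] A. Dembo and T. Weissman, "Universal denoising for the finite input general output channel," *IEEE Transactions on Information Theory*, vol. 51, pp. 1507–1517, Apr. 2005.

[5] T. Moon and T. Weissman, "Discrete denoising with shifts," arXiv:0708.2566, 2007.

[6] S. Datta, "On the consistency of posterior mixtures and its applications," *Annals of Statistics*, vol. 19, pp. 338–353, 1991.

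[7] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, New York, 2001.

[8] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989, pp. 148–188.
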